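# Memory Requirements for the Detection of Classes of Attacks in Supervisory Control Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A safe controllable system can be protected against actuator enablement, sensor erasure or sensor insertion attacks by a diagnoser that triggers a safe mode. The property can be tested in polynomial time, but the diagnoser may be exponentially large. We ask how much memory the intrusion detection module really needs. We consider deterministic modules that may read the state of a fixed supervisor, never raise a false alarm, and raise the alarm in time to prevent damage. For plants with $n$ states, the smallest such module has $\Theta(3^{n/2})$ states in the worst case, for each of the three attack classes. The answer is $\Theta(3^{n/3})$ if the attacker strikes only once. We then let every $p$-th sensor reading, $1\le p\le n$, carry one bit that is computed from the true plant behavior and that the attacker may rewrite at will. These bits cannot make an unprotectable system protectable. Yet, for bounded numbers of events and supervisor states, they reduce the worst-case memory to $\Theta(p\log(2n/p))$ bits. In particular, one untrusted bit per reading then gives a module with polynomially many states.

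## 1. Introduction

Attack detectors for control systems often run on embedded hardware with little memory. It therefore matters both whether an attack can be detected in time and how much must be remembered to detect it.

Carvalho et al. (2018) settled the first question for three classes of attacks on a supervised discrete event system. In their architecture, an intrusion detection module watches the sensor readings and, once it is certain of an attack, has all controllable events disabled. Building on Thorsley and Teneketzis (2006) and Paoli et al. (2011), they characterized the systems that this defense protects by a property called *GF-safe controllability*. Their module is a diagnoser (Sampath et al., 1995). They note that verifiers (Yoo and Lafortune, 2002) test the property in polynomial time but are not suited to online detection.

We study the second question: *how small can the module of a GF-safe controllable system be?* For a plant with $n$ states, the diagnoser has at most $4^n$ states per supervisor state. Keeping only its attack-free part gives $2^n$. This is essentially optimal for an alarm at the earliest possible moment, but safety only requires an alarm before the last chance to stop the plant.

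Subset constructions remain the usual tool for estimation and control under attack (Zhang et al., 2019; Lin et al., 2026), and exponential lower bounds are known for related monitors (Aceto et al., 2016; Haar et al., 2017). The closest work concerns automata whose verdict may be left unspecified on some words. Jirásková and Pighizzini (2011) and Moreira et al. (2017) determinize them with $\Theta(3^{n/3})$ states, using maximal cliques of a compatibility graph. We borrow their idea of storing compatible sets. Their bound concerns a single transition relation, whereas an attacked system has two, one contained in the other. Treating the two as separate automata gives $3^{2n/3}$, which exceeds $2^n$. Our use of untrusted bits follows the annotated streams of Chakrabarti et al. (2014), and is related to automata with limited nondeterminism (Goldstine et al., 1990). Here the limited resource is the rate at which such bits arrive.

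We prove three results, each for all three attack classes and for deterministic modules without false alarms that may read the supervisor state.

First, we construct from the verifier an online module with at most $3^{n/2}$ states. We show that this is optimal up to a constant factor, even with one vulnerable event and a two-state supervisor.

Second, we show that the worst case drops to $\Theta(3^{n/3})$ against a single attack event, whereas two attack events already force $\Theta(3^{n/2})$.

Third, we determine the trade-off between memory and untrusted information from the plant. For bounded numbers of events and supervisor states, one bit per $p$ readings gives a worst-case memory of $\Theta(p\log(2n/p))$ bits. A sensor that is entirely in the attacker's hands thus adds no security, but can save an exponential number of states.

Sections 2 and 3 fix the model. Section 4 constructs the module, Section 5 gives lower bounds and treats single attacks, and Section 6 introduces untrusted bits. Section 7 contains an example and Section 8 concludes. The proofs are in the appendices.

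## 2. Types of attacks

The plant is a deterministic automaton $G$ with state set $X$, $|X|=n$, event set $E$ and initial state $x_0$. It has controllable events $E_c$, observable events $E_o$, and unsafe states $X_f\not\ni x_0$.

The supervisor is realized by an automaton $H$ with $m$ states and initial state $h_0$. It enables the events defined at its current state, and all uncontrollable events. It changes state only on observable events.

The attacker acts on vulnerable actuators $E_{c,v}\subseteq E_c$ or vulnerable sensors $E_{o,v}\subseteq E_o$. We use the three models of Carvalho et al. (2018).

- **Actuator enablement (AE).** A transition labeled $\sigma\in E_{c,v}$ has a copy labeled $\sigma^a$, which may occur when $H$ disables $\sigma$. It does not move $H$, and it is observable exactly when $\sigma$ is.
- **Sensor erasure (SE).** A transition labeled $\sigma\in E_{o,v}$ has an unobservable copy labeled $\sigma^a$, which may occur when $H$ enables $\sigma$. It does not move $H$.
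- **Sensor insertion (SI).** For $\sigma\in E_{o,v}$, each state $x$ has a detour $x\xrightarrow{\sigma^i}x_\sigma\xrightarrow{\sigma}x$. The event $\sigma^i$ is unobservable and may occur when $\sigma$ is defined at the current state of $H$. The supervisor takes the subsequent $\sigma$ for a genuine reading.

The events $\sigma^a$ and $\sigma^i$ are *attack events*, and they do not belong to $E_c$. Each model gives a closed-loop automaton $G_M$, which we regard as defined on all pairs of supervisor and plant states. We delete the transitions that leave unsafe states.

## 3. Mathematical framework

Let $O$ be the set of observable events of $G_M$, called *readings*, and let $P$ be the projection onto $O^*$. A string of $G_M$ is *nominal* if it contains no attack event, and *damaging* if it ends in an unsafe state. If a damaging string $s$ contains an event of $E_c$, let $s^-$ be its prefix before the last such event. The nominal and the *critical* observations are

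$$\mathcal N=\{P(s): s\text{ nominal}\},\qquad \mathcal C=\{P(s^-): s\text{ damaging}\}.$$

**Definition 1.** The system is *GF-safe controllable* if every damaging string contains an event of $E_c$ and $\mathcal N\cap\mathcal C=\emptyset$.

**Remark 1.** Carvalho et al. (2018, Definition 3) require detection, followed by a controllable event, after each attack event of a damaging string. For a safe nominal loop this implies Definition 1, so our upper bounds cover their systems. In our lower bounds, every damaging string ends with a controllable event that is not vulnerable, so those systems meet their requirement too. If the attacker can override the safe mode, $E_c$ should be replaced by $E_c\setminus E_{c,v}$ in this section. All proofs remain valid.

**Definition 2.** A *module* is a deterministic automaton with a finite state set $Z$. Its next state is a partial function of its state, the supervisor state and the reading. An undefined transition raises a permanent alarm. The module is *silent* on $w\in O^*$ if no alarm is raised while $w$ is read. It is *correct* if it is silent on every word of $\mathcal N$ and on no word of $\mathcal C$.

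The size of a module is $|Z|$, and its memory is $\log|Z|$ bits. All logarithms are binary. A module without access to the supervisor can run its own copy of $H$, at the cost of a factor $m$.

Write $h\cdot w$ for the supervisor state reached from $h$ on observation $w$. For $B\subseteq X$ and $e\in O$, let $\Delta_h(B,e)$ be the set of $x'$ such that $G_M$ has a path labeled $ue$, with $u$ unobservable, from some $(h,x)$ with $x\in B$ to $(h\cdot e,x')$. Define $\delta_h(B,e)$ in the same way using attack-free paths. Thus

$$\delta_h(B,e)\subseteq\Delta_h(B,e)\subseteq X.$$

Both maps extend to words, and their value is empty when $h\cdot w$ is undefined.

Let $F_h$ be the set of $x$ such that some path $u\sigma v$ leads from $(h,x)$ to an unsafe state, where $u$ is unobservable, $\sigma\in E_c$, and $v$ contains no event of $E_c$. Put

$$\mathcal N_h(x)=\{w:\delta_h(x,w)\ne\emptyset\},\qquad \mathcal C_h(x)=\{w:\Delta_h(x,w)\cap F_{h\cdot w}\neq\emptyset\}.$$

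Then $\mathcal N=\mathcal N_{h_0}(x_0)$ and $\mathcal C=\mathcal C_{h_0}(x_0)$.

## 4. Construction of the intrusion detection module

### 4.1 Conflict graphs

**Definition 3.** The *conflict graph* $V_h$ is the digraph on $X$ with an arc $x\to y$ whenever $\mathcal N_h(x)\cap\mathcal C_h(y)\neq\emptyset$. Loops are allowed.

An arc says that an attack from $y$ can imitate a nominal run from $x$ until it is too late to react. All arcs can be found by one backward search on the triples $(h,x,y)$, as in a verifier. The search starts from the triples with $y\in F_h$, and moves $x$ by $\delta$ and $y$ by $\Delta$ on the same reading.

Let $\mathrm{out}(B)$ be the set of heads of arcs whose tail is in $B$. Call $B$ *conflict-free* if $\mathrm{out}(B)\cap B=\emptyset$. The *closure* of a conflict-free set of $V_h$ is

$$\mathrm{cl}_h(B)=\{x\notin \mathrm{out}(B):\mathrm{out}(x)\subseteq \mathrm{out}(B)\}.$$

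It contains $B$, is conflict-free, and has the same out-neighborhood as $B$. It depends only on $\mathrm{out}(B)$, so the next result bounds the number of closures.

**Proposition 1.** *In a digraph with $n$ vertices, loops allowed, the conflict-free sets have at most $3^{n/2}$ distinct out-neighborhoods.*

*Proof.* See Appendix A.

**Remark 2.** Ulbricht (2021) proved that an argumentation framework with $n$ arguments has at most $3^{n/2}$ complete extensions. Complete extensions are conflict-free and are determined by their out-neighborhoods. Proposition 1 therefore extends that bound to a larger family, as our construction requires.

### 4.2 Detection using the conflict graphs

Algorithm 1 runs the observer of the nominal system but takes the closure after each reading. It thereby forgets the distinctions that cannot matter for safety.

> **Algorithm 1** Detection using the conflict graphs
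>
> **Input:** $G_M$ and the stream of readings. **Output:** the alarm.
>
> 1. Compute $\delta_h$ and $V_h$ for every $h$.
> 2. Set $B\leftarrow\mathrm{cl}_{h_0}(\{x_0\})$.
> 3. On reading $e$ in supervisor state $h$, compute $B'=\delta_h(B,e)$.
> 4. If $B'=\emptyset$, raise the alarm. Otherwise set $B\leftarrow \mathrm{cl}_{h\cdot e}(B')$ and return to step 3.

**Theorem 1.** *For a GF-safe controllable system under AE-, SE- or SI-attacks, Algorithm 1 defines a correct module with at most $3^{n/2}$ states. When $B$ is stored as a set, step 1 and each update take time polynomial in the sizes of $G$ and $H$.*

*Proof.* See Appendix B.

## 5. Lower bounds and single attacks

### 5.1 A common construction for the three attack classes

A *template* $\mathcal T$ is a directed graph on a finite set $Q$, with edges labeled by an alphabet $\Sigma$. It has an initial state $q_0$ and a state $y$ without outgoing edges. Each edge is *solid* or *dashed*, and a dashed edge will cost the attacker one attack event.

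Let $\mathcal N(\mathcal T)$ be the set of labels of solid paths from $q_0$. Let $\mathcal C(\mathcal T)$ be the set of labels of all paths from $q_0$ to $y$. For each pair $(q,e)$ that has a solid edge, select one such edge. Let $r_1$ be the number of unselected solid edges and $r_2$ the number of dashed edges.

**Proposition 2.** *Suppose that $\mathcal N(\mathcal T)\cap\mathcal C(\mathcal T)=\emptyset$. For each of the classes AE, SE and SI, there is a GF-safe controllable system with $|Q|+r_1+2r_2+1$ plant states, at most two supervisor states, at most $|\Sigma|+3$ events and one vulnerable event, for which the following holds.*

*Let $\varphi$ be the identity for AE and SE. For SI, let $\varphi$ be the morphism $e\mapsto be$, where $b$ is the vulnerable event. Then:*

1. *$\varphi(\mathcal N(\mathcal T))\subseteq\mathcal N$.*
2. *If $w$ labels a path from $q_0$ to $y$ with $j$ dashed edges, then $\varphi(w)=P(s^-)$ for a damaging string $s$ with $j$ attack events.*
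3. *$h_0\cdot\varphi(w)=h_0$ for all $w\in\Sigma^*$.*

*Proof.* See Appendix C.

We call these systems the *realizations* of $\mathcal T$.

### 5.2 The all-out attacker

The next template is a shift register with three kinds of entries and only two states per cell. It is a variant of the classical language that tests the $k$-th letter from the end.

**Example 1.** Let $\Sigma=\{0,1,*,d_0,d_1\}$. The states are $q_0$, $y$, and $(i,j)$ for $1\le i\le k$ and $j\in\{0,1\}$. For $a\in\{0,1,*\}$, the solid edges are

$$q_0\xrightarrow{a}q_0,\qquad q_0\xrightarrow{j}(1,j),\qquad (i,j)\xrightarrow{a}(i+1,j)\ \ (i<k),\qquad (k,j)\xrightarrow{d_j}q_0 .$$

The dashed edges lead from $q_0$ to $(1,j)$ with label $*$, and from $(k,j)$ to $y$ with label $d_{1-j}$.

When an entry reaches the last cell, the module must allow $d_0$ and stop $d_1$ if the entry is $0$. It must do the opposite if the entry is $1$, and stop both if the entry is $*$.

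**Theorem 2.** *For each attack class and each $n\ge15$, there is a GF-safe controllable system with at most $n$ plant states, two supervisor states, eight events and one vulnerable event, in which every correct module has at least $3^{\lfloor (n-13)/2\rfloor}$ states. This holds even if the module need only stop damaging strings with at most two attack events.*

*Proof.* See Appendix D.

### 5.3 An attacker who strikes once

Carvalho et al. (2018, Proposition 3) show, for AE-attacks, that protection against the all-out attacker implies protection against weaker ones. Theorem 2 shows that two attack events are already as expensive, in memory, as arbitrarily many. A single one is cheaper.

We say *safe controllable against one attack* and *correct against one attack* when Definitions 1 and 2 are restricted to damaging strings with at most one attack event.

**Theorem 3.** *A system that is safe controllable against one attack has a module that is correct against one attack and has at most $3^{n/3}$ states. Conversely, for each attack class and each $n\ge21$, some GF-safe controllable system with at most $n$ plant states, two supervisor states and nine events requires $3^{\lfloor(n-18)/3\rfloor}$ states for such a module.*

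*Proof.* See Appendix E.

The reason for the gap is that an attacker who has spent its only attack and returns to a nominally reachable state is harmless. Each state then has only one role, and the clique method of Moreira et al. (2017) applies.

## 6. Detection with untrusted tags

### 6.1 Tagged modules

Fix an integer $p\geq 1$, and suppose that the readings numbered $p,2p,3p,\dots$ each carry one extra bit, called a *tag*. A *tagging* of a word is any choice of its tags. A *tagging rule* computes each tag from the string executed so far, including its unobservable events. The attacker may replace all tags by values of its choice.

**Definition 4.** A *tagged module* is a module whose transitions may also depend on the tags. It is *correct* if:

- under some tagging rule, it is silent on every nominal string;
- it is silent on no tagging of any word of $\mathcal C$.

A correct tagged module can exist only if $\mathcal N\cap\mathcal C=\emptyset$, because the attacker can copy the tags of a nominal string with the same observation. So tags never enlarge the class of protectable systems.

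### 6.2 The trade-off between tags and memory

Let $1\le p\le n$ and $a=\max\{1,\lceil\log(n/p)\rceil\}$. Partition $X$ into at most $2^a$ *blocks* of at most $p$ states each. Divide the readings into *frames* of length $ap$, so that each frame carries $a$ tags.

The tagging rule uses the tags of each frame to spell the index of the block that contained the plant state at the end of the previous frame. Algorithm 2 checks these claims against its buffer of recent readings. An unused index names the empty block.

> **Algorithm 2** Detection using untrusted tags
>
> **Input:** $G_M$ and the stream of tagged readings. **Output:** the alarm.
>
> 1. Set $(h,S,\beta)\leftarrow(h_0,\{x_0\},\varepsilon)$.
> 2. Append the next reading, with its tag if it has one, to $\beta$.
> 3. If $\beta$ consists of two full frames $\beta_1\beta_2$, let $Y$ be the block named by the tags of $\beta_2$, and set $(h,S,\beta)\leftarrow(h\cdot\beta_1,\ \delta_h(S,\beta_1)\cap Y,\ \beta_2)$.
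> 4. If $\delta_h(S,\beta)=\emptyset$, raise the alarm. Otherwise return to step 2.

**Theorem 4.** *Let $1\le p\le n$.*

1. *For every GF-safe controllable system, Algorithm 2 defines a correct tagged module with*
$$\log|Z|\le \log m+\bigl(4+2\log(|O|+1)\bigr)\,p\log\frac{2n}{p}.$$
*Whatever the tags, it raises the alarm on every observation outside $\mathcal N$.*
2. *For each attack class and $n\ge2^{16}$, there is a GF-safe controllable system with at most $n$ plant states, two supervisor states, seven events and one vulnerable event, in which every correct tagged module satisfies*
$$\log|Z|\ge 2^{-15}\,p\log\frac{2n}{p}.$$
*This holds even if the tagging rule may see the future of the run.*

*Proof.* See Appendix F.

For $p=1$ and a fixed event set, the module has $m\cdot n^{O(1)}$ states, and its alarm is never later than that of the diagnoser. The constants in the theorem have not been optimized.

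### 6.3 Discussion

It is essential that the tags depend on the hidden behavior of the plant. Suppose that they are computed causally from the readings alone, for instance by a powerful but untrusted server. Then the bound of Theorem 2 persists for every $p$, as shown at the end of Appendix D. An insecure sensor can thus give a saving that no amount of insecure computation gives.

## 7. Conveyor example

A conveyor has $k$ positions. The readings $0$ and $1$ report that it advances with an empty or a loaded slot. The reading $\mathit{pick}$ reports a pick at position $k$, and $\mathit{open}$ reports that a guard opens.

The template has states $q_0,1,\dots,k,y$. For $a\in\{0,1\}$, its solid edges are

$$q_0\xrightarrow{a}q_0,\qquad q_0\xrightarrow{1}1,\qquad i\xrightarrow{a}i+1\ \ (i<k),\qquad k\xrightarrow{\mathit{pick}}q_0.$$

One dashed edge is a loop at $q_0$ labeled $\mathit{pick}$, a harmless forced pick. Another leads from $q_0$ to $y$ and is labeled $\mathit{open}$. The AE-realization has $k+8$ states.

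The diagnoser detects every forced pick on an empty slot. Any module that raises its alarm at the same moments needs $2^k$ states. Indeed, two words of $\{0,1\}^k$ that differ at position $i$ are distinguished by the continuation $0^{i-1}\mathit{pick}$, which is possible after both and nominal after only one.

Now consider Algorithm 1. In the conflict graph every state has an arc to $y$. All other arcs leave the single state at which $\mathit{open}$ is defined, and that state has a loop. Hence every nonempty conflict-free set has out-neighborhood $\{y\}$. Algorithm 1 returns a one-state module that waits for $\mathit{open}$.

If forced picks must also be reported at once, Algorithm 2 does so with one untrusted bit per reading and $O(\log k)$ bits of memory.

## 8. Conclusion

We have determined, up to a constant factor, the worst-case size of a deterministic intrusion detection module with access to the supervisor state. For each of the three attack classes it is $\Theta(3^{n/2})$ in general and $\Theta(3^{n/3})$ against one attack. For bounded numbers of events and supervisor states, one untrusted bit per $p$ readings reduces the memory to $\Theta(p\log(2n/p))$ bits.

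The exact constant in this last bound remains open. So does the optimal size of randomized modules that may err with small probability.

## References

Aceto, L., Achilleos, A., Francalanza, A., Ingólfsdóttir, A., Kjartansson, S. Ö. (2016). Determinizing monitors for HML with recursion. arXiv:1611.10212.

Carvalho, L. K., Wu, Y.-C., Kwong, R., Lafortune, S. (2018). Detection and mitigation of classes of attacks in supervisory control systems. *Automatica* 97. arXiv:1807.04889.

Chakrabarti, A., Cormode, G., McGregor, A., Thaler, J. (2014). Annotations in data streams. *ACM Transactions on Algorithms* 11.

Goldstine, J., Kintala, C. M. R., Wotschke, D. (1990). On measuring nondeterminism in regular languages. *Information and Computation* 86.

Haar, S., Haddad, S., Melliti, T., Schwoon, S. (2017). Optimal constructions for active diagnosis. *Journal of Computer and System Sciences* 83.

Jirásková, G., Pighizzini, G. (2011). Optimal simulation of self-verifying automata by deterministic automata. *Information and Computation* 209.

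Lin, F., Wang, C., Chen, J., Yin, X. (2026). Deterministic and nonblocking supervisory control of discrete event systems under cyber attacks. arXiv:2605.25807.

Moon, J. W., Moser, L. (1965). On cliques in graphs. *Israel Journal of Mathematics* 3.

Moreira, N., Pighizzini, G., Reis, R. (2017). Optimal state reductions of automata with partially specified behaviors. *Theoretical Computer Science* 658.

Naor, J., Naor, M. (1993). Small-bias probability spaces: efficient constructions and applications. *SIAM Journal on Computing* 22.

Nemhauser, G. L., Trotter, L. E. (1975). Vertex packings: structural properties and algorithms. *Mathematical Programming* 8.

Paoli, A., Sartini, M., Lafortune, S. (2011). Active fault tolerant control of discrete event systems using online diagnostics. *Automatica* 47.

Sampath, M., Sengupta, R., Lafortune, S., Sinnamohideen, K., Teneketzis, D. (1995). Diagnosability of discrete-event systems. *IEEE Transactions on Automatic Control* 40.

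Thorsley, D., Teneketzis, D. (2006). Intrusion detection in controlled discrete event systems. *Proc. 45th IEEE Conference on Decision and Control*.

Ulbricht, M. (2021). On the maximal number of complete extensions in abstract argumentation frameworks. *Proc. KR 2021*, 707–711.

Yoo, T.-S., Lafortune, S. (2002). Polynomial-time verification of diagnosability of partially observed discrete-event systems. *IEEE Transactions on Automatic Control* 47.

Zhang, Q., Seatzu, C., Li, Z., Giua, A. (2019). Joint state estimation under attack of discrete event systems. arXiv:1906.10207.

## Appendix A. Proof of Proposition 1

We use a standard decomposition that goes back to Nemhauser and Trotter (1975). Form the simple graph obtained by ignoring loops and directions, and write $\mathrm{nb}(S)$ for the set of neighbors of $S$. Choose an independent set $U$, possibly empty, that maximizes $|U|-|\mathrm{nb}(U)|$. Put $W=\mathrm{nb}(U)$, and let $R$ consist of the vertices outside $U\cup W$. Then $|W|\le|U|$, and no edge joins $U$ to $R$.

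If $S\subseteq R$ is independent, then so is $U\cup S$. The choice of $U$ gives $|\mathrm{nb}(S)\cap R|\ge|S|$.

The same inequality holds for every $S\subseteq R$. To see this, let $S_0$ consist of the vertices of $S$ with no neighbor in $S$. Then $S_0$ is independent, and $\mathrm{nb}(S)\cap R$ contains the disjoint sets $S\setminus S_0$ and $\mathrm{nb}(S_0)\cap R$.

By Hall's theorem, there is a permutation of $R$ that sends each vertex to a neighbor. Its cycles have length at least two. Let $c_\ell$ count the subsets of a cycle of length $\ell$ that contain no two consecutive vertices. Then $c_2=3$, $c_3=4$, and $c_\ell=c_{\ell-1}+c_{\ell-2}$ for $\ell\ge4$. Since $1+\sqrt3\le3$, induction gives $c_\ell\le3^{\ell/2}$.

Let $B$ be conflict-free. It contains no two adjacent vertices, so there are at most $3^{|R|/2}$ possibilities for $B\cap R$. The sets $B\cap W$ and $\mathrm{out}(B)\cap W$ are disjoint, so there are at most $3^{|W|}$ possibilities for this pair.

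No vertex of $B$ has a loop, so $\mathrm{out}(B\cap U)\subseteq W$. Therefore

$$\mathrm{out}(B)=\mathrm{out}\bigl(B\cap(R\cup W)\bigr)\cup\bigl(\mathrm{out}(B)\cap W\bigr),$$

and the three sets just counted determine $\mathrm{out}(B)$. The number of out-neighborhoods is at most $3^{|W|+|R|/2}\le 3^{n/2}$. ∎

## Appendix B. Proof of Theorem 1

We first note the following property.

$(\ast)$ *If $V_h$ has no arc from $B$ to $Y$, then $V_{h\cdot e}$ has no arc from $\delta_h(B,e)$ to $\Delta_h(Y,e)$.*

Indeed, if a word $w$ witnessed such an arc, then $ew$ would witness an arc from $B$ to $Y$.

Suppose that the module is silent on $w$ and holds $B$. Let $h=h_0\cdot w$. We show by induction on $w$ that:

- (i) $B$ is nonempty and conflict-free in $V_h$;
- (ii) $\delta_{h_0}(x_0,w)\subseteq B$;
- (iii) $V_h$ has no arc from $B$ to $\Delta_{h_0}(x_0,w)$.

Taking a closure preserves all three statements, because it enlarges a conflict-free set without changing its out-neighborhood. They hold for $w=\varepsilon$ and the set $\{x_0\}$, because $\mathcal N\cap\mathcal C=\emptyset$ means that $x_0$ has no loop in $V_{h_0}$.

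Now let $B'=\delta_h(B,e)\neq\emptyset$. Since $B'\subseteq\Delta_h(B,e)$, property $(\ast)$ with $Y=B$ shows that $B'$ is conflict-free. Statement (ii) follows from the monotonicity of $\delta_h$. Statement (iii) follows from $(\ast)$ with $Y=\Delta_{h_0}(x_0,w)$.

If $we\in\mathcal N$, then (ii) gives $B'\ne\emptyset$. So there is no false alarm.

If the module were silent on $w\in\mathcal C$, some $y\in\Delta_{h_0}(x_0,w)$ would lie in $F_h$. Then $\varepsilon\in\mathcal N_h(x)\cap\mathcal C_h(y)$ for every $x$, so every state has an arc to $y$. This contradicts (i) and (iii).

By Proposition 1, each $V_h$ has at most $3^{n/2}$ closures. Number them separately for each $h$. Since the module reads $h$, its state need only be this number.

The computation of $\delta$, $\Delta$, $F_h$ and $V_h$ consists of searches in graphs of polynomial size. Each update takes one image under $\delta_h$ and one closure. ∎

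## Appendix C. Proof of Proposition 2

*The plant.* Keep each selected solid edge as a transition. At each $q\in Q$, enumerate the other outgoing edges, and attach a chain $q\xrightarrow{\tau}q^1\xrightarrow{\tau}q^2\cdots$ with one new state per edge. Suppose that the $j$-th edge has label $e$ and target $q'$.

- If it is solid, add $q^j\xrightarrow{e}q'$.
- If it is dashed, add a new state $\bar q^j$ and transitions $q^j\xrightarrow{\alpha}\bar q^j\xrightarrow{e}q'$. Call $q^j$ a *gate*.

Finally, add the only unsafe state $x_f$ and the transition $y\xrightarrow{\tau}x_f$. The plant is deterministic and has the stated size. All events are controllable. Those of $\Sigma$ are observable, and $\tau$ is not.

*AE.* The event $\alpha$ is unobservable and vulnerable. The supervisor has one state, which enables $\Sigma\cup\{\tau\}$.

*SE.* The event $\alpha$ is observable and vulnerable. State $h_0$ has self-loops for $\Sigma\cup\{\tau\}$. The event $\alpha$ leads to a state $h_1$ that enables nothing.

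*SI.* The event $\alpha$ is unobservable. Add a controllable, observable and vulnerable event $b$, with a self-loop at every plant state that is not a gate. From both supervisor states, $b$ leads to $h_1$ and the events of $\Sigma$ lead to $h_0$. The event $\tau$ is enabled only at $h_0$, and $\alpha$ only at $h_1$.

*Safe controllability.* No nominal string completes a dashed edge. For AE, $\alpha$ is always disabled. For SE, nothing can follow a genuine $\alpha$. For SI, $\alpha$ requires the supervisor to be in $h_1$ while the plant is at a gate. This never happens nominally: $h_1$ is entered only by $b$, which does not occur at gates, and gates are entered only by $\tau$, which $h_1$ disables.

Let $\psi$ erase the letters outside $\Sigma$. We have just shown that $\psi(\mathcal N)\subseteq\mathcal N(\mathcal T)$. Every damaging string ends with the controllable transition $y\xrightarrow{\tau}x_f$, and no letter of $\Sigma$ can be erased or inserted. Hence $\psi(\mathcal C)\subseteq\mathcal C(\mathcal T)$, and so $\mathcal N\cap\mathcal C=\emptyset$.

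*Statements 1–3.* An edge labeled $e$ is simulated as follows, with $j=0$ for a selected edge.

| | solid edge | dashed edge |
|---|---|---|
| AE, SE | $\tau^je$ | $\tau^j\alpha^ae$ |
| SI | $\tau^jbe$ | $\tau^jb^ib\,\alpha e$ |

Each of these strings has observation $\varphi(e)$ and takes the supervisor from $h_0$ to $h_0$. It contains one attack event if the edge is dashed, and none otherwise. At $y$, a final $\tau$ causes damage. ∎

## Appendix D. Proof of Theorem 2

Use Example 1 with $k=\lfloor(n-13)/2\rfloor$. It has $|Q|=2k+2$, $r_1=2$ and $r_2=4$, so its realizations have $2k+13$ states.

Every word of $\mathcal C(\mathcal T)$ has the form $wd_j$, and its path visits $(k,1-j)$ after $w$. So the $k$-th letter from the end of $w$ is $1-j$ or $*$. If $wd_j\in\mathcal N(\mathcal T)$, that letter is $j$. The two languages are therefore disjoint, and Proposition 2 applies.

All words $v\in\{0,1,*\}^k$ belong to $\mathcal N(\mathcal T)$, so a correct module is silent on each $\varphi(v)$. Let $v\ne v'$ differ at position $i$. After exchanging them if necessary, $v_i=j\in\{0,1\}$ and $v'_i\in\{1-j,*\}$.

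Put $z=0^{i-1}d_j$. Then $vz\in\mathcal N(\mathcal T)$, while $v'z$ labels a path to $y$ with at most two dashed edges. The module must be silent on $\varphi(vz)$ and not on $\varphi(v'z)$. The supervisor is in $h_0$ after both $\varphi(v)$ and $\varphi(v')$, so the module states must differ. This gives $3^k$ states. ∎

For the claim in Section 6.3, let the tags be a causal function of the readings. Suppose that the honestly tagged words $\varphi(v)$ and $\varphi(v')$ lead to the same state. They have equal length, so the attacker can continue the second with the tags that the rule gives to $\varphi(z)$ after the first. The module is then silent on a tagging of the critical word $\varphi(v'z)$, a contradiction.

## Appendix E. Proof of Theorem 3

*Upper bound.* No nominal string $s$ is damaging, since otherwise $P(s^-)$ would be both nominal and critical.

Call $(h,x)$ *regular* if $x\in\delta_{h_0}(x_0,w)$ for some $w$ with $h_0\cdot w=h$. Give regular pairs a *budget* of one attack event, and all other pairs a budget of zero. Let $\mathcal N'_h(x)$ equal $\mathcal N_h(x)$ for regular pairs, and be empty otherwise. Define $\mathcal C'_h(x)$ like $\mathcal C_h(x)$, using only damaging paths that respect the budget of $(h,x)$.

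Call $K\subseteq X$ *compatible at $h$* if $\mathcal N'_h(x)\cap\mathcal C'_h(y)=\emptyset$ for all $x,y\in K$. The maximal compatible sets are the maximal cliques of a graph with at most $n$ vertices. Such a graph has at most $3^{n/3}$ maximal cliques (Moon and Moser, 1965).

By hypothesis, $\{x_0\}$ is compatible at $h_0$. The module starts with a maximal compatible superset of it. Suppose that it holds $K$ and reads $e$ in supervisor state $h$. Let $K'$ consist of the states $x'$ reached from some $(h,x)$, $x\in K$, by a path $ue$ with $u$ unobservable, such that either

- (a) $(h,x)$ is regular and the path is attack-free; or
- (b) $(h\cdot e,x')$ is not regular and the path respects the budget of $(h,x)$.

In both cases,

$$e\,\mathcal N'_{h\cdot e}(x')\subseteq\mathcal N'_h(x)\quad\text{and}\quad e\,\mathcal C'_{h\cdot e}(x')\subseteq\mathcal C'_h(x).$$

Hence $K'$ is compatible at $h\cdot e$. The module raises the alarm if $K'$ contains no regular state. Otherwise it moves to a fixed maximal compatible superset of $K'$.

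By (a), $K$ always contains $\delta_{h_0}(x_0,w)$, so there is no false alarm.

Let $s$ be damaging with one attack event, and suppose that the module is silent on $P(s^-)$. Consider the states of $s$ at the start and just after each reading of $s^-$. Those before the attack are regular, and they belong to the module's current set by (a). Those after the attack are not regular, since the rest of $s$ would otherwise complete a nominal damaging string. They belong to the current set by (b).

The last of these states, say $(h,y)$, satisfies $\varepsilon\in\mathcal C'_h(y)$. The current set also contains a regular state $x$, for which $\varepsilon\in\mathcal N'_h(x)$. This contradicts compatibility.

*Lower bound.* In Example 1, let $j$ and $a$ both range over $\{0,1,2\}$, and drop the letter $*$. Take as dashed edges those from $(k,j)$ to $y$ labeled $d_{j'}$, for all $j'\neq j$. Then $|Q|=3k+2$, $r_1=3$ and $r_2=6$, which gives $3k+18$ plant states.

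If $wd_j\in\mathcal N(\mathcal T)$, the $k$-th letter from the end of $w$ is $j$. If $wd_j\in\mathcal C(\mathcal T)$, it is not. So Proposition 2 applies. As in Appendix D, two words of $\{0,1,2\}^k$ that differ at position $i$ are distinguished by some $0^{i-1}d_j$. The critical word now uses only one dashed edge. ∎

## Appendix F. Proof of Theorem 4

### F.1 Upper bound

Suppose that Algorithm 2 has read $w=w'\beta$ without alarm. By induction, for arbitrary tags, $h=h_0\cdot w'$ and $S\subseteq\delta_{h_0}(x_0,w')$. Thus

$$\emptyset\ne\delta_h(S,\beta)\subseteq\delta_{h_0}(x_0,w),$$

and $w\in\mathcal N$. In particular, the module is silent on no tagging of a critical word.

On a nominal string with honest tags, $S$ contains the true plant state just after $w'$. Step 3 preserves this, because the tags of $\beta_2$ name the block of the true state just after $\beta_1$. So $\delta_h(S,\beta)$ is never empty, and there is no false alarm.

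There are $m$ values of $h$. There are at most $2^{a+p}$ values of $S$, since $S$ lies within one block. There are at most $2^{2a}(|O|+1)^{2ap}$ values of $\beta$. As $1\le a\le\log(2n/p)$, the stated bound follows.

### F.2 A template for the lower bound

**Claim.** *Let $L=2^\ell$, and let $k\ge1$ and $A\ge0$ be integers with $L\ge16k\,4^A$. There is a template on four letters whose realizations have at most $8L$ states and the following property. If at most $A$ of the first $2(k+\ell+3)$ readings carry a tag, then every correct tagged module has at least $2^{k-A-1}$ states.*

The proof uses a small-bias code (see Naor and Naor, 1993) and the usual second-moment bound for such codes. The parity checks are chosen as shifts of one sequence, so that they can share states.

*The code.* Put $J=\{L/2,\dots,L-1\}$ and $\eta=2^{-A-1}$. For bits $c_1,\dots,c_{L-1}$, $j\in J$ and $v\in\{0,1\}^k$, let

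$$\lambda_j(v)=\sum_{t=1}^k c_{j-k+t}\,v_t \pmod 2 .$$

Choose the $c_i$ independently and uniformly. Fix $v\ne0$, and let $t$ be its last nonzero position. Then $\lambda_j(v)$ involves $c_{j-k+t}$, and no $\lambda_{j'}(v)$ with $j'<j$ does. So the bits $\lambda_j(v)$, $j\in J$, are independent and uniform.

By Hoeffding's inequality, $\sum_j(-1)^{\lambda_j(v)}$ exceeds $\eta|J|$ with probability at most $\exp(-\eta^2|J|/2)\le \exp(-k)$. Since $2^k\exp(-k)<1$, we can fix the $c_i$ so that

$$\sum_{j\in J}(-1)^{\lambda_j(v)}\le\eta|J|\qquad\text{for all }v\ne0. \tag{1}$$

*The template.* The alphabet is $\{0,1,\#,\diamond\}$. The states are $q_0$, $y$, the pairs $(i,\gamma)$ with $0\le i<L$, and the pairs $[u,\gamma]$ with $u$ a binary word of length at most $\ell$. Here $\gamma$ is a bit. Write $\langle i\rangle$ for the $\ell$-bit expansion of $i$. For $e\in\{0,1\}$, the solid edges are

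$$q_0\xrightarrow{\#}(i,0),\qquad (i,\gamma)\xrightarrow{e}(i+1,\gamma\oplus c_{i+1}e)\ \ (i<L-1),$$

$$(i,\gamma)\xrightarrow{\diamond}[\langle i\rangle,\gamma],\qquad [eu,\gamma]\xrightarrow{e}[u,\gamma],\qquad[\varepsilon,\gamma]\xrightarrow{\gamma}q_0 .$$

The two dashed edges lead from $[\varepsilon,\gamma]$ to $y$ and are labeled $1-\gamma$. We have $|Q|=6L$, $r_1=L-1$ and $r_2=2$, so the realizations have $7L+4\le 8L$ states.

A word of $\mathcal C(\mathcal T)$ ends with $\#v\diamond\langle i\rangle e$, for some binary word $v$ and bit $e$. Every path with this label is at $(i-|v|,0)$ after the last $\#$. All such paths therefore reach the same state $[\varepsilon,\gamma]$ before $e$. The last edge is solid if $e=\gamma$ and dashed otherwise. Hence $\mathcal N(\mathcal T)\cap\mathcal C(\mathcal T)=\emptyset$.

For $v\in\{0,1\}^k$ and $j\in J$, the word

$$w(v,j,e)=\varphi(\#v\diamond\langle j\rangle e)$$

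is nominal if $e=\lambda_j(v)$, and critical otherwise. All these words have the same length, which is at most $2(k+\ell+3)$.

*The count.* Each nominal word $w(v,j,\lambda_j(v))$ has a tagging on which the module is silent. This is all that we use about the tagging rule. There are at most $2^A$ tag sequences, so one sequence $\theta$ works for a set $\Pi$ of at least $2^{k-A}|J|$ pairs $(v,j)$.

Fix the tags to $\theta$. Consider the words $v$ for which the module is silent on $\varphi(\#v)$, and group them by the state reached. This gives at most $|Z|$ classes. For a class $W$, let $I(W)$ be the set of $j\in J$ such that $\lambda_j$ is constant on $W$.

If $(v,j)\in\Pi$ and $v\in W$, then $j\in I(W)$. Otherwise some $v'\in W$ has $\lambda_j(v')\ne\lambda_j(v)$, and the module is silent on the critical word $w(v',j,\lambda_j(v))$ with tags $\theta$.

By linearity and (1),

$$|I(W)|\,|W|^2\le\sum_{j\in J}\Bigl(\sum_{v\in W}(-1)^{\lambda_j(v)}\Bigr)^2=\sum_{v,v'\in W}\sum_{j\in J}(-1)^{\lambda_j(v\oplus v')}\le|W||J|+\eta|W|^2|J| .$$

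Dividing by $|W|$ and summing over the classes gives

$$2^{k-A}|J|\le|\Pi|\le\sum_W|W|\,|I(W)|\le|Z||J|+\eta\,2^k|J| .$$

Thus $|Z|\ge2^{k-A-1}$, which proves the claim.

### F.3 Choice of parameters

Let $L=2^\ell$ be the largest power of two with $8L\le n$. Then $L\ge2^{13}$ and $L>n/16$.

*Case $32\le p\le L/256$.* Put $\mu=\log(L/p)\ge8$, $k=\lfloor p\mu/16\rfloor$ and $A=\lfloor2(k+\ell+3)/p\rfloor$. Since $\ell=\mu+\log p$,

$$A\le\frac\mu8+\frac{2\mu}{p}+\frac{2(\log p+3)}{p}\le\frac\mu8+\frac\mu{16}+\frac12\le\frac\mu4 .$$

Therefore $16k\,4^A\le p\mu\,2^{\mu/2}\le p\,2^\mu=L$, and the claim applies. It gives

$$\log|Z|\ge k-A-1\ge\frac{p\mu}{16}-\frac\mu4-2\ge\frac{p\mu}{32}\ge\frac1{64}\,p\log\frac{2n}p,$$

where the last step uses $\log(2n/p)\le\mu+5\le2\mu$.

*Case $L/256<p\le n$.* Use the values of $k$ and $A$ chosen above for $p'=L/256$. The number of tags is still at most $A$, so

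$$\log|Z|\ge \frac{8p'}{32}=\frac{L}{1024}>2^{-14}n.$$

The bound follows because $p\log(2n/p)\le2n$.

*Case $p<32$.* Put $k=n-5$. Take a solid path of $k$ edges labeled $0$ from $q_0$, followed by one dashed edge to $y$, also labeled $0$. The realizations have $n$ states. The word $\varphi(0^k)$ is nominal and $\varphi(0^{k+1})$ is critical.

Fix a silent tagging of $\varphi(0^k)$. The module states after the prefixes $\varphi(0^{ip})$, $0\le i\le k/p$, are distinct. Otherwise we could repeat the segment between two equal states. This preserves the tag positions and the supervisor state, and yields a silent tagging of a word with prefix $\varphi(0^{k+1})$.

Hence $|Z|>(n-5)/31$, and

$$\log|Z|\ge\frac12\log(2n)\ge\frac1{64}\,p\log\frac{2n}{p}.\qquad∎$$
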